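# On co-bicliques and their short dependents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A co-biclique of a graph $G$ is the set of edges spanned by two disjoint cliques, and a dependent is a set of edges contained in no co-biclique. Minimal dependents can be arbitrarily large. We prove that, for unit weights, only those with at most three edges matter: if an edge set $R$ contains no such dependent, then $G$ has a co-biclique with at least $|R|$ edges, and one can be found in polynomial time. Consequently, if $G$ has at most $\nu$ pairwise disjoint dependents, then at most $3\nu$ edges meet all its dependents. The constant 3 is best possible, and it is also the integrality gap of the unweighted covering relaxation. Neither the theorem nor the packing bound extends to 0-1 weights. We also prove an analogous theorem for unweighted cluster deletion.

**Keywords.** Co-biclique, independence system, packing and covering, cluster deletion.

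**Mathematics Subject Classification.** 05C69, 05C70, 90C27.

## 1. Introduction

Let $G=(V,E)$ be a finite simple graph, and write $E[U]$ for the set of edges with both ends in $U\subseteq V$. A *co-biclique* is a set $E[U_1]\cup E[U_2]$, where $U_1,U_2$ are disjoint, possibly empty, cliques. The subsets of co-bicliques are the *independents* of $G$, and the other edge sets are its *dependents*. We denote by $\beta(G)$ the largest cardinality of a co-biclique.

These notions are due to Cornaz [4], who observed that computing $\beta(G)$ is NP-hard. For weights $w\ge 0$ he studied the program

$$(P_I)\qquad \max\Big\{\sum_{e\in E}w_ex_e \;:\; x\in\{0,1\}^E,\ \ x(C)\le |C|-1\ \text{ for each dependent } C\Big\}.$$

He described the minimal dependents through odd cycles of a signed graph, and solved the linear relaxation $(P)$ in polynomial time. Minimal dependents may be large. For instance, in a complete graph minus an edge, every path between the two nonadjacent nodes is one.

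We ask whether the large dependents have any effect on the optimal value for unit weights. Call a dependent *short* if it has at most three edges, and call an edge set *locally independent* if it contains no short dependent. Our main result is that, in every graph,

$$\beta(G)=\max\{|R| : R\subseteq E \text{ is locally independent}\}.$$

A locally independent set need not lie in a co-biclique, but it can be exchanged in polynomial time for a co-biclique with at least as many edges. A matching with three edges shows that dependents with two edges would not suffice. As a consequence, dependents satisfy a sharp linear packing-covering inequality, although odd cycles satisfy no inequality of this kind [7].

We know of no earlier result on this question. The closest work concerns *cluster deletion*, where one deletes the fewest edges so as to leave any number of disjoint cliques. Its usual local relaxation is *strong triadic closure* [8], which only asks for edges meeting every induced path with two edges. The two optima agree on cographs [6], differ in general [5, 6], and are within a factor 2 of each other [10]. The corresponding relaxation of cluster editing is not exact either [3]. Balmaseda, Xu, Cao and Veldt [2] bound the cluster deletion number by three times the cardinality of any maximal packing of these paths. None of these results limits the number of cliques. We also show that the relaxation of cluster deletion becomes exact once it includes the three-edge paths with nonadjacent ends.

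Our proof borrows two ideas. One is to start from a neighbourhood of maximum cardinality, as in [2]. The other is the random ordering that proves the Caro–Wei bound (see [1]).

Section 2 collects the tools, and Section 3 proves the formula for $\beta(G)$. Section 4 gives the algorithm and the packing-covering inequality. Section 5 treats weights and other numbers of cliques.

## 2. Preliminaries

In Sections 2 and 3, $R$ is a nonempty locally independent set. After deleting nodes, we assume that every node is incident to an edge of $R$.

Let $N[x]$ consist of $x$ and its neighbours in $(V,R)$. For $S\subseteq V$, let $H(S)$ be the set of nodes that are distinct from, and nonadjacent in $G$ to, some node of $S$. We write $H(x)$ for $H(\{x\})$, and put

$$N^*[x]=\bigcup_{z\in H(x)}N[z],\qquad C_x=N[x]\cup N^*[x].$$

Cliques are always cliques of $G$.

**Lemma 2.1.**

(i) *Distinct nodes at distance at most 3 in $(V,R)$ are adjacent in $G$.*

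(ii) *There are no three pairs $(x_1,y_1),(x_2,y_2),(x_3,y_3)$ with $y_i\in N[x_i]$ and $x_{i+1}\in H(y_i)$ for all $i$ modulo 3.*

*Proof.* A path of $R$ with at most three edges is independent and connected, so it lies in one clique. For (ii), choose $e_i\in R$ containing $x_i$ and $y_i$. The set $\{e_1,e_2,e_3\}$ is independent, so some $e_i$ and $e_{i+1}$ lie in the same clique. This contradicts $x_{i+1}\in H(y_i)$. □

**Lemma 2.2.** *Let $x\in V$.*

(i) *$N[x]$ and $N^*[x]$ are disjoint cliques.*

(ii) *$H(N[x])$ and $H(N^*[x])$ are disjoint, and no edge of $R$ joins them.*

(iii) *Let $K$ be a clique, let $S,S'$ be the sets $N[x]\setminus K$ and $N^*[x]\setminus K$ in either order, and let $X=K\cap H(S)$. Then $(K\setminus X)\cup S$ and $X\cup S'$ are cliques that partition $K\cup C_x$.*

*Proof.* By Lemma 2.1(i), $N[x]$ is a clique disjoint from $N^*[x]$. Suppose that $y\in N[z]$ and $y'\in N[z']$, with $z,z'\in H(x)$ and $y'\in H(y)$. Then $(x,x),(z,y),(y',z')$ contradict Lemma 2.1(ii). This proves (i).

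If (ii) fails, there are nodes $y\in N[x]$, $z\in H(x)$, $y'\in N[z]$, $v\in H(y)$ and $v'\in H(y')$ with $v\in N[v']$. Then $(y,x),(z,y'),(v',v)$ contradict Lemma 2.1(ii). Part (iii) follows from (i) and (ii). □

It is convenient to rescale. Let $\Delta=\max_x|N[x]|$. The *size* of a node set $S$ is $\|S\|=|S|/\Delta$, and $\int_{v\in S}f(v)$ stands for $\frac1\Delta\sum_{v\in S}f(v)$. Put

$$a_v=\|N[v]\|\le 1,\qquad M=\max_x\|C_x\|,\qquad q(S)=\int_{v\in S}\|N[v]\cap S\|,\qquad q=q(V).$$

Thus $\Delta^2q=2|R|+|V|$. A pair $(U_1,U_2)$ of disjoint cliques is *good* if $\|U_1\|^2+\|U_2\|^2\ge q$. Since $|U_1|+|U_2|\le|V|$, a good pair satisfies

$$\binom{|U_1|}{2}+\binom{|U_2|}{2}\ge|R|.$$

Every pair of disjoint cliques of total size at least $\sqrt{2q}$ is good.

**Lemma 2.3.** *If $T$ is a maximum clique of $G[Z]$, then*

$$\int_{z\in Z}a_z\le M\|T\|\qquad\text{and}\qquad q(Z)\le\int_{x\in T}\|C_x\cap Z\|.$$

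*Proof.* Let $y\in V$ and $S=N[y]\cap Z$. Since $(T\setminus H(S))\cup S$ is a clique of $G[Z]$, we have $|S|\le|T\cap(S\cup H(S))|$. Every $x\in S\cup H(S)$ satisfies $y\in C_x$. Hence $|N[y]\cap Z|\le|\{x\in T: y\in C_x\}|$. Summing over $y\in V$ gives the first inequality, and summing over $y\in Z$ gives the second. □

We use Kőnig's theorem in the following form. If $U$ is the union of two cliques and $Q$ is a maximum clique of $G[U]$, then $U$ contains $|U|-|Q|$ disjoint pairs of nonadjacent nodes.

We also need two elementary inequalities. Define

$$\psi(n)=\tfrac12n(1-n)^2\ \text{ for } 0\le n\le\tfrac13,\qquad \psi(n)=\tfrac2{27}\ \text{ for } n\ge\tfrac13 .$$

This function is nondecreasing and $\frac12$-Lipschitz, so $\psi(n)\le n/2$. Moreover $\psi(n)\ge\frac12n(1-n)^2$ on $[0,1]$, and

$$\frac n6\le\Big(n+\frac12\Big)\psi(n)=\frac n4(1-3n^2+2n^3)\le\frac n4\qquad\text{for }0\le n\le\tfrac13.\tag{1}$$

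**Lemma 2.4.** *Let $0<t\le\frac12$, $\delta\ge0$, $i\ge0$ and $n=t+\delta$. Then*

$$t\big(t-\tfrac14+i+\max\{i,\tfrac12-\delta\}\big)\ \ge\ (t-\delta+\psi(n))(i+n).$$

*Proof.* Let $F(i)$ be the left side minus the right side. Its slope is $\delta-\psi(n)$ for $i<\frac12-\delta$, and $n-\psi(n)>0$ for $i>\frac12-\delta$.

Suppose that $\delta\ge\psi(n)$. Then $F(i)\ge F(0)\ge f-n\psi(n)$, where

$$f=\delta^2-\delta t+\tfrac t4=n^2-(3n-\tfrac14)t+2t^2 .$$

In each of the following cases, $f\ge n\psi(n)$.

- If $n\le\frac14$, then $f\ge n^2-2nt+2t^2\ge n^2/2$.
- If $\frac14\le n\le\frac34$, minimizing over $t$ gives $f\ge\frac n8\big(\frac32-n-\frac1{16n}\big)\ge\frac n{12}$.
- If $n\ge\frac34$, the minimum over $t\le\frac12$ is at $t=\frac12$. So $f\ge n^2-\frac32n+\frac58\ge\big(\sqrt{5/2}-\frac32\big)n>\frac2{27}n$.

Suppose now that $\delta<\psi(n)$. Then

$$F(i)\ge F(\tfrac12-\delta)=\tfrac t4+\delta(\tfrac12-t)-(t+\tfrac12)\psi(n).$$

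If $t\le\frac14$, then $n<\frac13$ and the first two terms sum to at least $n/4$, so (1) gives $F(i)\ge0$. If $t\ge\frac14$, then $\frac t4\ge\frac1{12}(t+\frac12)\ge(t+\frac12)\psi(n)$. □

**Lemma 2.5.** *Let $0\le t\le\frac12$ and $k=1+t$. Suppose that $0<\alpha<h$, $0<\alpha'<h'$, $h+h'\le k$ and*

$$0\le\sigma<\min\{\alpha\alpha',\ (h-\alpha)(k-h-\alpha'),\ (h'-\alpha')(k-h'-\alpha)\}.$$

*If $0\le r\le h$, $0\le r'\le h'$ and $r+r'\ge h+h'-t$, then $\sigma<\frac t4+r\psi(r')+r'\psi(r)$.*

*Proof.* Let $\chi(b)=b(1-b)$ for $0\le b\le\frac12$, and $\chi(b)=\frac14$ for $b\ge\frac12$. This function is nondecreasing, 1-Lipschitz and at least $b(1-b)$. Put $\xi=h/k$ and $\xi'=h'/k$.

*Claim 1.* $\sigma<k^2\chi(\xi)\chi(\xi')$.

This is clear if $\sigma=0$. Otherwise decrease $\alpha'$ until $\alpha\alpha'=\sigma$. The other two upper bounds on $\sigma$ remain valid, and they now read

$$\frac\alpha h+\frac{\alpha'}{k-h}<1,\qquad\frac{\alpha'}{h'}+\frac{\alpha}{k-h'}<1.$$

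If $\alpha/(k-h')\ge\xi$, then $\alpha/h\ge1-\xi'$, and hence $\alpha'/(k-h)<\xi'$. So by symmetry we may assume that $b=\alpha'/(k-h)<\xi'$. Then $\sigma=\alpha\alpha'<h(k-h)\,b(1-b)\le k^2\chi(\xi)\chi(\xi')$. This proves Claim 1.

*Claim 2.* $k^2\chi(\xi)\chi(\xi')\le\frac t4+\chi(r)\chi(r')$.

Let $h_0=\min\{h,k/2\}$. Since $h_0<1$ and $r\ge h_0-t$,

$$k^2\chi(\xi)=h_0(k-h_0)=t+(h_0-t)(1-h_0)\le t+\chi(r).$$

This settles the case $\xi'\le r'$, and by symmetry the case $\xi\le r$. Assume therefore that $r<\xi$, $r'<\xi'$ and, say, $\xi\le\xi'$, so that $\xi\le\frac12$. We have $(\xi-r)+(\xi'-r')\le t(1-\xi-\xi')$ and $k^2-1\le\frac52t$. Hence

$$k^2\chi(\xi)\chi(\xi')-\chi(r)\chi(r')\le t\chi(\xi')\big(\tfrac52\xi(1-\xi)+1-\xi-\xi'\big)\le t\chi(\xi')(\tfrac54-\xi')\le\tfrac t4 .$$

The last step uses $\chi(\xi')\le\frac14$ if $\xi'\ge\frac14$, and $\chi(\xi')\le\xi'$ otherwise. This proves Claim 2.

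It remains to check that $\chi(r)\chi(r')\le r\psi(r')+r'\psi(r)$. By monotonicity we may assume $r,r'\le\frac12$. The right side is then at least $\frac12rr'\big((1-r)^2+(1-r')^2\big)\ge\chi(r)\chi(r')$. □

## 3. Cardinality of the locally independent sets

We argue by contradiction. If there is no good pair, then all cliques are small (Lemma 3.1). This allows us to enlarge a largest neighbourhood to a clique $K$ that pays for all the edges of $R$ meeting it, with a surplus (Lemma 3.2). The surplus is enough for a second clique to pay for the rest of $R$, possibly after an exchange of nodes with $K$.

Let $\omega$ be the size of a maximum clique $K_0$ of $G$, and let $s=\sqrt{2q}$.

**Lemma 3.1.** *If there is no good pair, then $M<2$, $\omega<\frac32$ and $s<\frac73$.*

*Proof.* Take $C=C_x$ of size $M$, and a maximum clique of $G-C$, say of size $p$. The pair given by Lemma 2.2(iii) is not good, so $M+p<s$. Put $I=\int_{v\in C}a_v$. By Lemma 2.3, $s^2/2\le I+pM<I+(s-M)M$, that is,

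$$(s-M)^2<2I-M^2 .$$

Since $I\le M$, this gives $M<2$.

If $v'\in H(v)$, then $N[v']\subseteq N^*[v]$, so $a_v+a_{v'}\le M$. Kőnig's theorem applied to $C$ therefore yields $I\le M-(M-\omega)(2-M)$. Hence $(s-M)^2<(2-M)(2\omega-M)$. By the arithmetic-geometric mean inequality, $s-M<\frac32(2-M)+\frac16(2\omega-M)$, that is,

$$s+\tfrac23M<3+\tfrac13\omega.\tag{2}$$

Suppose that $\omega\ge\frac32$, and let $d$ be the size of a maximum clique of $G-K_0$. This clique and $K_0$ do not form a good pair, so Lemma 2.3 gives $\omega^2+d^2<q\le\omega+dM$. Thus $d>0$ and $M>d+\frac3{4d}$. Since $17^2+7^2=2\cdot13^2$, the Cauchy–Schwarz inequality gives $s>\sqrt{2(\omega^2+d^2)}\ge(17\omega+7d)/13$. Substituting in (2), we obtain

$$\frac{47}{39}d+\frac1{2d}<3-\frac{38}{39}\omega\le\frac{20}{13}.$$

But the left side is at least $\sqrt{94/39}>20/13$. Hence $\omega<\frac32$.

Finally, Lemma 2.3 with $Z=V$ gives $s^2/2\le\omega M$, so $M>s^2/3$. By (2), $s+\frac29s^2<\frac72$, and so $s<\frac73$. □

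Fix a node $u$ with $a_u=1$, and let $A=N[u]$. For $v\in A$ put $n_v=\|A\setminus N[v]\|$. The *surplus* of a clique $K$ is

$$\sigma(K)=\|K\|^2+q(V\setminus K)-q .$$

**Lemma 3.2.** *If $\omega<\frac32$, there is a clique $K\supseteq A$ such that*

$$\sigma(K)\ge\tfrac14\|K\setminus A\|+\int_{v\in A}\psi(n_v).$$

*Proof.* For $v\in A$ and $z\notin A$, put

$$T_v=N[v]\setminus A,\qquad t_v=\|T_v\|,\qquad\delta_v=1-a_v,\qquad i_z=\|N[z]\cap A\|.$$

Then $n_v=t_v+\delta_v$ and $\delta_v\ge0$. Also $t_v<\frac12$, because $N[u]\cup N[v]$ is a clique. Let $c_v=t_v-\delta_v+\psi(n_v)$, and call $v$ *active* if $c_v>0$. Since $\psi(n)\le n/2$, an active node has $t_v>0$.

Order $A$ uniformly at random. *Select* each active node $v$ that precedes all the nodes of $A\setminus N[v]$. Any two selected nodes are joined by an edge of $R$. Let $T$ be the union of the sets $T_v$ over the selected nodes, and let $t=\|T\|$. By Lemma 2.1(i), $K=A\cup T$ is a clique.

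The number $q$ counts the ordered pairs $(x,y)$ with $y\in N[x]$, each with weight $\Delta^{-2}$. The pairs meeting $A$ contribute $\int_{v\in A}(1-n_v+2t_v)$. Those meeting $T$ but not $A$ contribute $\int_{z\in T}\big(\|N[z]\setminus A\|+\|N[z]\setminus K\|\big)$. Since $\|K\|^2=1+t(2+t)$, we get

$$\sigma(K)-\frac t4=\int_{v\in A}\big(\psi(n_v)-c_v\big)+\int_{z\in T}g_z,\tag{3}$$

where $g_z=\frac74+t-\|N[z]\setminus A\|-\|N[z]\setminus K\|$.

Let $v$ be selected and $z\in T_v$. Then $t\ge t_v$ and $\|N[z]\setminus K\|\le\|N[z]\setminus A\|\le1-i_z$. Moreover $N[v]\subseteq K$ and $N[v]\cup N[z]$ is a clique, so $\|N[z]\setminus K\|\le\frac12+\delta_v$. Therefore

$$g_z\ \ge\ g(v,z):=t_v-\tfrac14+i_z+\max\{i_z,\tfrac12-\delta_v\}.$$

As $v$ is active, $g(v,z)\ge t_v-\delta_v+\frac14>0$. In particular $g_z>0$ for every $z\in T$.

For $v$ active and $z\in T_v$, let $\mathcal E_{v,z}$ be the event that $v$ is the first node of $(N[z]\cap A)\cup(A\setminus N[v])$. This event has probability at least $1/(\Delta(i_z+n_v))$, and it implies that $v$ is selected. For fixed $z$, these events are mutually exclusive. Hence

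$$\int_{z\in T}g_z\ \ge\ W:=\frac1\Delta\sum_{v\text{ active}}\ \sum_{z\in T_v}g(v,z)\,\mathbf 1_{\mathcal E_{v,z}}.$$

By Lemma 2.4, $g(v,z)/(i_z+n_v)\ge c_v/t_v$. It follows that

$$\mathbb E\,W\ \ge\int_{v\text{ active}}\int_{z\in T_v}\frac{c_v}{t_v}=\int_{v\text{ active}}c_v\ \ge\int_{v\in A}c_v .$$

By (3), any ordering with $W\ge\mathbb E\,W$ gives the required clique. □

**Theorem 3.3.** *Every locally independent set $R$ of a graph $G$ satisfies $|R|\le\beta(G)$.*

*Proof.* Suppose that there is no good pair. Lemma 3.1 applies, and Lemma 3.2 gives a clique $K\supseteq A$ of size $k=1+t<\frac32$ whose surplus $\sigma$ satisfies

$$\sigma\ge\frac t4+\int_{v\in A}\psi(n_v)\ge0.\tag{4}$$

Let $Z=V\setminus K$, let $D$ be a maximum clique of $G[Z]$, and let $d=\|D\|$. Since $(K,D)$ is not good,

$$k^2+d^2<q=k^2-\sigma+q(Z),$$

so $Z\neq\emptyset$. For $y\in D$ put $m_y=\|C_y\cap Z\|$. Choose $x\in D$ for which $m=m_x$ is maximum. By Lemma 2.3,

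$$q\le k^2-\sigma+\int_{y\in D}m_y\le k^2-\sigma+dm.\tag{5}$$

Thus $d(m-d)>\sigma$, and in particular $m>d$. By Lemma 2.2(iii), $K\cup C_x$ splits into two cliques. They do not form a good pair, so

$$q>\tfrac12(k+m)^2.\tag{6}$$

*Claim 1.* $d\le k$.

Suppose that $d>k$, and put $\varepsilon=d-1$. Since $k+d<s<\frac73$, we have $0<d-k\le\varepsilon<\frac13$. By Kőnig's theorem, a subset of $A$ of size at least $1+d-\omega>\varepsilon+\frac12$ can be matched into $D$ by pairs of nonadjacent nodes.

Let $v\in A$ be matched to $y\in D$. Then $N[v]\subseteq C_y$, so $m_y\le M-(1-n_v)<1+n_v$. As $m>1+\varepsilon$, we get $m-m_y\ge\max\{0,\varepsilon-n_v\}$. Hence $\psi(n_v)+m-m_y\ge\psi(\varepsilon)$. Now (4), (5) and (1) give

$$q\le k^2+dm-(\varepsilon+\tfrac12)\psi(\varepsilon)\le k^2+dm-\tfrac\varepsilon6\le k^2+dm-\tfrac12(d-k)^2 .$$

The last expression equals $\frac12(k+m)^2-k(m-d)-\frac12(m-d)^2$. This contradicts (6) and proves Claim 1.

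*Claim 2.* $m<k$.

Otherwise (5) and Claim 1 give $q\le k(k+m)\le\frac12(k+m)^2$, contrary to (6). This proves Claim 2.

Let $S=N[x]\cap Z$ and $S'=N^*[x]\cap Z$, of sizes $\alpha$ and $\alpha'$. Then $\alpha+\alpha'=m$ and $\alpha,\alpha'\le d$. From $(d-\alpha)(d-\alpha')\ge0$ we get

$$\alpha\alpha'\ge d(m-d)>\sigma .$$

Let $X=K\cap H(S)$ and $X'=K\cap H(S')$, of sizes $h$ and $h'$. The cliques $(K\setminus X)\cup S$ and $X\cup S'$ do not form a good pair. By (5),

$$k^2+m^2-2(h-\alpha)(k-h-\alpha')=(k-h+\alpha)^2+(h+\alpha')^2<k^2-\sigma+dm .$$

Since $m(m-d)>\sigma$, it follows that $(h-\alpha)(k-h-\alpha')>\sigma$. The two factors have sum $k-m>0$, so both are positive. Symmetrically, $(h'-\alpha')(k-h'-\alpha)>\sigma$ and $h'>\alpha'$.

Finally, let $r=\|X\cap A\|$ and $r'=\|X'\cap A\|$. By Lemma 2.2(ii), $X$ and $X'$ are disjoint, so $h+h'\le k$ and $r+r'\ge h+h'-t$. By the same lemma, $n_v\ge r'$ for $v\in X\cap A$, and $n_v\ge r$ for $v\in X'\cap A$. Lemma 2.5 now yields

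$$\sigma<\frac t4+r\psi(r')+r'\psi(r)\le\frac t4+\int_{v\in A}\psi(n_v),$$

which contradicts (4). □

Every co-biclique is locally independent, so the formula in the introduction follows.

## 4. Rounding, packing and covering

The proof above uses maximum cliques, but it compares each of them with only polynomially many other cliques.

**Theorem 4.1.** *Given $G$ and a locally independent set $R$, a co-biclique with at least $|R|$ edges can be found in polynomial time.*

*Proof.* We keep the conventions of Section 2. Call a clique $T\subseteq Z$ *locally maximum in $Z$* if, for every $y\in V$, it is at least as large as each of the cliques

$$S=N[y]\cap Z,\qquad N^*[y]\cap Z,\qquad (T\setminus H(S))\cup S .$$

Starting from any clique of $G[Z]$, we reach a locally maximum one after at most $|Z|$ improvements. Lemma 2.3 holds for such cliques, with the same proof. Compute the following objects.

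1. A set $C=C_x$ of size $M$, and a locally maximum clique in $V\setminus C$.
2. An ordering of $A$ with $W\ge\mathbb E\,W$, the resulting clique $K$, and a locally maximum clique $D$ in $V\setminus K$.
3. A locally maximum clique $K_0$ in $V$, and a locally maximum clique in $V\setminus K_0$. The search for $K_0$ starts from the largest of the following: $K$, the cliques $N[v]\cup N[z]$ with $vz\in R$, a maximum clique of $G[C]$, and a maximum clique of $G[A\cup D]$.

In step 2, the definitions of $W$ and $K$ do not involve $\omega$. We choose the ordering one node at a time, without decreasing the conditional expectation of $W$. This takes polynomial time, because the conditional probability of each $\mathcal E_{v,z}$ is 0, 1, or its initial value. In step 3, the two maximum cliques are found by bipartite matching.

Now read Section 3 with these cliques and with $\omega=\|K_0\|$. Maximality is used only in Lemma 2.3, in the bounds $\alpha,\alpha'\le d$, and to bound by $\omega$ the cliques listed in step 3. All these uses remain valid.

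The absence of a good pair is invoked for at most five explicit pairs: two in Lemma 3.1, the pair $(K,D)$, and the two splittings of $K\cup C_x$ in Theorem 3.3. Hence one of these pairs is good. □

Let $\tau(G)=|E|-\beta(G)$. This is the least number of edges meeting all dependents. Let $\nu(G)$ be the largest number of pairwise disjoint dependents, and let

$$\tau^*(G)=\min\{y(E): y\ge0,\ \ y(C)\ge1\ \text{ for each dependent } C\}.$$

Then $\nu\le\tau^*\le\tau$, and $|E|-\tau^*(G)$ is the value of $(P)$ for unit weights.

**Theorem 4.2.** *Every graph satisfies $\tau(G)\le3\nu(G)$. Equality is attained for every value of $\nu$, and the supremum of $\tau/\tau^*$ over the graphs that have a dependent is 3. A co-biclique $B$ with $|E\setminus B|\le3\nu(G)$ can be found in polynomial time.*

*Proof.* Greedily choose a maximal family of pairwise disjoint short dependents. It covers at most $3\nu(G)$ edges, and the remaining edges form a locally independent set. Apply Theorem 4.1 to this set.

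If $G$ is a matching with $\ell\ge3$ edges, its dependents are the sets of at least three edges. Hence $\tau=\ell-2$, $\nu=\lfloor\ell/3\rfloor$ and $\tau^*=\ell/3$. So $\tau=3\nu$ when $\ell\equiv2\pmod3$, and $\tau/\tau^*\to3$ as $\ell\to\infty$. The case $\nu=0$ is trivial. □

In particular, the problem of deleting the fewest edges to leave a co-biclique has a deterministic 3-approximation algorithm that solves no linear program.

## 5. Weights and other numbers of cliques

Theorems 3.3 and 4.2 do not extend to weights, and the direct analogue of Theorem 3.3 for three cliques is false.

**Proposition 5.1.** *Each of the following holds for some graph $G$ and some set $F\subseteq E$.*

(i) *$F$ is locally independent and dependent. So, for the weight vector $\mathbf 1_F$, it is heavier than every co-biclique.*

(ii) *$F$ contains no two disjoint dependents, but at least $\ell$ edges are needed to meet the dependents contained in $F$. Here $\ell$ is any prescribed integer.*

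(iii) *Any four edges of $F$ lie in three disjoint cliques, but any three disjoint cliques of $G$ span fewer than $|F|$ edges.*

*Proof.* Given a graph $J$, let $G$ have node set $V(J)\times\{1,2\}$. Two distinct nodes are adjacent unless their first coordinates are adjacent in $J$. Let $F$ consist of the edges joining $(v,1)$ to $(v,2)$, for $v\in V(J)$. A subset of $F$ lies in $j$ disjoint cliques if and only if the corresponding induced subgraph of $J$ is $j$-colourable.

For (i), let $J$ be the 5-cycle. For (ii), let $J$ have no two node-disjoint odd cycles, and no set of fewer than $\ell$ nodes meeting all its odd cycles. The Escher walls of Lovász and Schrijver provide such graphs (see [7]).

For (iii), Spencer [9] proved that the Ramsey number $r(4,j)$ is at least $c(j/\log j)^{5/2}$ for some $c>0$. So there is a $K_4$-free graph $J$ with stability number $\alpha$ and more than $6\alpha^2$ nodes. Any four of its nodes induce a 3-colourable graph. Three cliques of $G$ span at most $3\binom{2\alpha}2<|F|$ edges. □

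When the number of cliques is unrestricted, obstructions with at most three edges suffice again, and the proof is much shorter.

**Theorem 5.2.** *Let $R\subseteq E$ be such that every path of $R$ with two or three edges has adjacent ends in $G$. Then one can find in polynomial time disjoint cliques spanning at least $|R|$ edges. Consequently, the cluster deletion number of $G$ is the least number of edges meeting all paths that have two or three edges and nonadjacent ends.*

*Proof.* Choose $u\in V$ and $v\in N[u]$, possibly equal, maximizing

$$|N[u]|+|N[v]|+|N[u]\cup N[v]|.$$

The set $S=N[u]\cup N[v]$ is a clique. Put $c=|N[u]\cap N[v]|$, $p=|N[u]|-c$ and $r=|N[v]|-c$, where we may assume $p\ge r$.

For $x\in S$ let $f(x)=|N[x]|+|N[x]\setminus S|$. If $x\in N[u]$, comparing the pairs $(u,x)$ and $(u,v)$ gives $f(x)\le c+2r$. Likewise $f(x)\le c+2p$ if $x\in N[v]$. Hence

$$\sum_{x\in S}f(x)\le(c+p)(c+2r)+r(c+2p)=|S|^2-(p-r)(p-r+c)\le|S|^2 .$$

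The left side equals $|S|$ plus twice the number of edges of $R$ meeting $S$. So at most $\binom{|S|}2$ edges of $R$ meet $S$. Keep the clique $S$, delete its nodes, and repeat.

For the last assertion, apply this to the complement of a set meeting all the paths in question. Conversely, every set whose deletion leaves disjoint cliques meets all these paths. □

As is known from [5, 6], paths with two edges do not suffice here. For example, let $R$ be a 7-cycle and $G$ its square. Disjoint cliques of $G$ span at most six edges.

## Conclusion

The large minimal dependents are needed to decide whether a given edge set lies in a co-biclique, and they are needed for weighted optimization. They have no influence on the maximum cardinality of a co-biclique. This gives dependents a sharp packing-covering inequality that odd cycles lack.

Our proof uses only the two properties in Lemma 2.1. We do not know whether Theorem 3.3 holds for every set $R$ that satisfies Lemma 2.1(ii) and satisfies Lemma 2.1(i) with distance 2 in place of 3.
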